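# The Exact Cost of Ignoring the Missingness Mechanism in Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow can be trained on incomplete records by drawing the missing entries from the conditional law of the data. This is exact under missing at random (MAR). Under missing not at random (MNAR), Khan, Nahim and Ju showed that it reweights the training distribution. We ask how large that reweighting can be when nothing is assumed about the mechanism. For every family of patterns that includes the complete one, we prove that the worst total variation error is attained by binary data whose zeros are hidden. With unrestricted patterns in dimension $d\ge4$, this error is exactly $N/(1+\sqrt N)^2$, where $N=\binom d{\lfloor d/2\rfloor}$. Under monotone dropout it is below $1/e$ in every dimension. When the pattern frequencies are prescribed, the worst relative entropy equals a Körner entropy of those frequencies, up to an additive logarithmic term. This bounds the error of the velocity field using the masks alone. Finally, even for standard Gaussian data, one missing entry per record can produce total variation error $1-\Theta(d^{-1/2})$.

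## 1 Introduction

Flow matching regresses a velocity field on paths that end at data points (Lipman et al., 2023). An incomplete record supplies no such endpoint. Missing-Data Flow Matching (Khan et al., 2026) supplies one by sampling the absent coordinates, and it recovers the complete-data objective when the sample comes from the posterior given both the observed values and the missingness pattern.

Under MNAR, that posterior depends on a mechanism which is rarely known. A completion model pretrained on complete data targets a different law, the ordinary conditional of the missing coordinates given the observed ones. Khan et al. (2026, Proposition 4.6) show that this substitution multiplies the data law by

$$w(x)=\sum_\lambda \mathbb P(\Lambda=\lambda\mid X_\lambda=x_\lambda),$$

where $\Lambda$ is the set of observed coordinates. The weight equals one under MAR. In their MNAR experiment it changes the objective by less than five percent.

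We ask how far $w$ can be from one. Every observed value is genuine and every completion follows the correct conditional. The mechanism can only choose which coordinates are redrawn. We show that the damage this choice can do is determined by how the patterns are nested. Table 1 gives an overview.

| What is known about the masks | Error | Worst case |
|---|---|---|
| They lie in a given family | total variation | attained by hiding zeros (Thm. 4.1) |
| Nothing, $d\ge4$ | total variation | $\big(1+\binom d{\lfloor d/2\rfloor}^{-1/2}\big)^{-2}$ (Thm. 4.2) |
| At most $k$ entries missing, $1\le k\le d/2$, $d\ge4$ | total variation | $\big(1+\binom dk^{-1/2}\big)^{-2}$ (Thm. 4.2) |
| Dropout with $m$ incomplete patterns | total variation | $(m/(m+1))^{m+1}$ (Cor. 4.5) |
| They have frequencies $\nu$ | relative entropy | $H_{\rm ch}(\nu)+O(\log(2+H_{\rm ch}(\nu)))$ (Thm. 5.1) |

**Table 1.** Worst cases over all data laws and mechanisms. The chain entropy $H_{\rm ch}$ is defined in Section 5.

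**Contributions.**

- We reduce the total variation problem for any pattern family to one explicit binary model. We solve it in closed form for every permutation-invariant family in dimension $d\ge4$. This also gives a sharp maximal inequality for conditional expectations on all subsets of $d$ variables.
- We characterize the worst relative entropy, and hence a weighted velocity error, for every distribution of patterns.
- We show that independent coordinates already attain the worst-case orders when few entries are missing.

## 2 Related Work

**Learning under incomplete observation.** Nonparametric generation and imputation under non-monotone MAR are studied by Kremling et al. (2026) and Zou et al. (2026). Ma et al. (2024) treat departures from ignorability as contamination, and Ayme et al. (2022) relate prediction risk to entropies of the pattern distribution. Khan et al. (2026, Lemma 5.5) bound objective bias by a conditional Wasserstein distance to the oracle posterior, which is unknown under MNAR. Our bounds use only the patterns.

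**Maximal inequalities.** Two special cases of our problem are classical in another language. Dubins and Pitman (1980) found the sharp bound on the expected maximum of conditional probabilities given unrelated σ-fields. For nested σ-fields the answer is the additive prophet inequality for martingales (Dubins and Pitman, 1980; Hill and Kertz, 1983). Our binary model extends the "daisy" example of Dubins and Pitman, described by Burdzy and Pitman (2020). The closest recent work is Cichomski and Osękowski (2022), who treat unions of $N$ filtrations with no relation between different filtrations. Theorem 4.1 accounts for every inclusion in an arbitrary partial order, and Section 6 shows the resulting improvement.

**Entropy and extremal set theory.** Selection bias is commonly bounded by mutual information, and hence by the Shannon entropy of the selected index (Russo and Zou, 2015). We replace Shannon entropy by the graph entropy of Körner (1973) and prove a matching lower bound. That proof uses the entropy duality of Csiszár et al. (1990), in the interval form of Cardinal et al. (2009). Our averaging over chain partitions adapts an idea of Shearer and Kleitman (1979). The Gaussian construction uses the Turán systems of Pikhurko (2025).

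## 3 Preliminaries and Problem Setup

A *model* is a joint law of a vector $X=(X^1,\dots,X^d)\sim p^\star$ in $\mathbb R^d$ and an observed set $\Lambda\subseteq[d]$. The completed endpoint $\widetilde X$ keeps $X_\Lambda$ and draws the other coordinates from $p^\star(\cdot\mid X_\Lambda)$. We write $\tilde p$ for its law. Logarithms are natural.

For a fixed pattern $\lambda$, put $\mathbb E_\lambda=\mathbb E[\,\cdot\mid X_\lambda]$ and $f_\lambda=\mathbb E_\lambda f(X)$. These expectations do not condition on $\Lambda$. For integrable $f$,

$$\mathbb E_{\tilde p}f=\sum_\lambda\mathbb E\big[\mathbf 1\{\Lambda=\lambda\}f_\lambda\big]=\mathbb E[f_\Lambda]=\mathbb E[w(X)f(X)].\tag{1}$$

Thus $\tilde p=wp^\star$, with $0\le w\le2^d$.

Let $X_0\sim p_0$ and $T\sim\mathrm{Unif}[0,1]$ be independent of each other and of the data. The endpoint loss of a field $v_\theta$ is

$$g_\theta(x)=\mathbb E\big\|v_\theta((1-T)X_0+Tx,T)-(x-X_0)\big\|^2.$$

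The two objectives are $\mathcal L_{\rm FM}(\theta)=\mathbb E_{p^\star}g_\theta$ and $\mathcal L_{\rm cond}(\theta)=\mathbb E_{\tilde p}g_\theta$, and we assume they are finite. Let $u$ and $\tilde u$ be their minimizers over all measurable fields. Exact training on completed records generates $\tilde p$. The following identity is a change of variables in a formula of Verdú (2010).

**Lemma 3.1 (Field error).** *Suppose $p_0=\mathcal N(0,I_d)$ and $p^\star$ has a finite second moment. With $\widetilde X_t=(1-t)X_0+t\widetilde X$,*

$$\int_0^1\frac t{1-t}\,\mathbb E\big\|\tilde u(\widetilde X_t,t)-u(\widetilde X_t,t)\big\|^2dt=\mathrm{KL}(\tilde p\,\|\,p^\star).$$

**Pattern families.** A *chain* is a family of nested patterns, as in monotone dropout. An *antichain* is a family in which no pattern contains another. The *width* of a family is the size of its largest antichain. For a family $\mathcal F$ containing $[d]$, and for $s\ge0$, define

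$$\Delta_s(\mathcal F)=\sup_{\text{models with }\Lambda\in\mathcal F}\ \sup_A\big\{\tilde p(A)-s\,p^\star(A)\big\}.$$

The inner supremum equals $\mathbb E(w-s)_+$. In particular, $\Delta(\mathcal F):=\Delta_1(\mathcal F)$ is the worst value of $\mathrm{TV}(\tilde p,p^\star)$.

## 4 The Worst Case for a Given Pattern Family

**1) Hiding zeros is always a worst mechanism.** Let $c$ be a probability vector on $\mathcal F$. The *self-censoring model* draws $\Lambda\sim c$ and sets $X=\mathbf 1_\Lambda\in\{0,1\}^d$. An entry is then missing exactly when it is zero. Write $c^\uparrow_\lambda=\sum_{\mu\supseteq\lambda}c_\mu$, and set $0/0=0$.

**Theorem 4.1 (Self-censoring is extremal).** *For every family $\mathcal F\ni[d]$ and every $s\ge0$,*

$$\Delta_s(\mathcal F)=\max_c\ c_{[d]}\Big(\sum_{\lambda\in\mathcal F}\frac{c_\lambda}{c^\uparrow_\lambda}-s\Big)_+.\tag{2}$$

*The self-censoring model of a maximizer attains this value.*

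The proof charges each incomplete record outside a test set $A$ to the points of $A$ that could complete it. Each point of $A$ then carries its own self-censoring model, and a conditional Cauchy–Schwarz inequality compares the original model with their average. Appendix B.1 gives the details.

**2) Symmetric families have a closed form.** A *layer* consists of all patterns of one size. The unions of layers are exactly the permutation-invariant families.

**Theorem 4.2 (Exact total variation).** *Let $d\ge4$, and let $\mathcal F$ be a union of layers containing $[d]$ and at least one other pattern. If its largest layer has $N$ members, then*

$$\Delta(\mathcal F)=\frac N{(1+\sqrt N)^2}.$$

*For $\mathcal F=2^{[d]}$ with $d\in\{2,3\}$, the left side is strictly larger than the right side.*

An extremal model makes a record complete with probability $1/(1+\sqrt N)$ and spreads the remaining probability uniformly over a largest layer of incomplete patterns. Access to the other layers gives the mechanism no advantage.

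Choosing $\Lambda$ to maximize a conditional expectation gives a statement that does not mention missing data.

**Corollary 4.3 (Maximal inequality over subsets).** *For $d\ge4$, any random vector $X\in\mathbb R^d$ and any random variable $Y\in[0,1]$,*

$$\mathbb E\max_{\lambda\subseteq[d]}\mathbb E[Y\mid X_\lambda]\le\mathbb EY+\Big(1+\tbinom d{\lfloor d/2\rfloor}^{-1/2}\Big)^{-2}.$$

*Equality is attained for every such $d$.*

The constant remains sharp when the test function must be a flow-matching loss.

**Corollary 4.4 (Objective gap).** *If $\Lambda\in\mathcal F$ and $g_\theta(X)$ lies in an interval of length $B$, then*

$$|\mathcal L_{\rm cond}(\theta)-\mathcal L_{\rm FM}(\theta)|\le B\,\Delta(\mathcal F).$$

*For each family in the first part of Theorem 4.2, equality holds with $B>0$ for some model and field.*

**3) Dropout has a dimension-free cost.** For chains, Theorem 4.1 recovers the dual forms of classical martingale inequalities (Blackwell and Dubins, 1963; Hill and Kertz, 1983; Dubins and Schwarz, 1988). We record what they mean for completion.

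**Corollary 4.5 (Monotone missingness).** *Let $\mathcal F$ be a chain consisting of $[d]$ and $m\ge1$ other patterns. Then*

$$\Delta(\mathcal F)=\Big(\frac m{m+1}\Big)^{m+1}<\frac1e.$$

*In every model with $\Lambda\in\mathcal F$, the weight $w(X)$ is dominated in convex order by a unit exponential variable. Consequently, with $\gamma$ denoting Euler's constant,*

$$\mathrm{KL}(\tilde p\,\|\,p^\star)\le1-\gamma,\qquad|\mathcal L_{\rm cond}(\theta)-\mathcal L_{\rm FM}(\theta)|\le\sqrt{\operatorname{Var}g_\theta(X)}.$$

## 5 Pattern Frequencies and Generation Error

The mechanism cannot generally be identified, but the distribution $\nu_\lambda=\mathbb P(\Lambda=\lambda)$ can. We now determine what $\nu$ alone guarantees.

**1) The masks determine the worst field error.** Let $\mathcal C$ be the convex hull of the indicator vectors of chains in the support of $\nu$. Define the *chain entropy*

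$$H_{\rm ch}(\nu)=\min_{z\in\mathcal C}\sum_\lambda\nu_\lambda\log\frac1{z_\lambda}.\tag{3}$$

This convex program is Körner's entropy of the graph that joins incomparable patterns. Any partition of the patterns into chains bounds it by the Shannon entropy of the chain containing $\Lambda$: take $z_\lambda$ to be the probability of the chain of $\lambda$. Hence $H_{\rm ch}(\nu)$ is at most the Shannon entropy $H(\nu)$, and at most the logarithm of the width. It vanishes under dropout.

**Theorem 5.1 (Entropy characterization).** *For every $d$ and every pattern distribution $\nu$,*

$$H_{\rm ch}(\nu)-2\log\big(1+H_{\rm ch}(\nu)\big)-3\ \le\sup_{\text{models with }\Lambda\sim\nu}\mathrm{KL}(\tilde p\,\|\,p^\star)\ \le\ H_{\rm ch}(\nu)+1.$$

*The lower bound is met by a finitely supported data law, so both bounds also hold for the worst field error in Lemma 3.1.*

A logarithmic term is necessary in the lower bound. If $\nu$ is uniform on an antichain of size $N$, then $H_{\rm ch}(\nu)=\log N$, while the supremum is at most $\log N-\log\log N+o(1)$ (Appendix A.2).

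Suppose now that $p^\star$ satisfies the transport inequality $W_2^2(\cdot,p^\star)\le2\sigma^2\mathrm{KL}(\cdot\,\|\,p^\star)$. Every $\sigma^{-2}$-strongly log-concave law does (Otto and Villani, 2000). The next bound is then immediate.

**Corollary 5.2 (Generation error).** *For such $p^\star$ and every missingness mechanism,*

$$W_2(\tilde p,p^\star)\le\sigma\sqrt{2H_{\rm ch}(\nu)+2}.$$

**2) Independence does not remove the problem.** The extremal laws above have strongly dependent coordinates. When few entries are missing, the same orders occur for a fixed product law.

**Theorem 5.3 (Independent coordinates).** *Let $d\ge4$, and let $p^\star$ be any product of atomless laws, such as $\mathcal N(0,I_d)$.*

*(i) Over mechanisms that hide at most one entry per record,*

$$1-\frac5{\sqrt{d+1}}\le\sup\mathrm{TV}(\tilde p,p^\star)\le\frac d{(1+\sqrt d)^2}.$$

*(ii) Let $1\le k\le d/3$ and $m=\lfloor d/k\rfloor$. Over mechanisms that hide at most $k$ entries per record,*

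$$k(\log m-\log\log m-4)\le\sup\mathrm{KL}(\tilde p\,\|\,p^\star)\le1+\log\binom dk.$$

*This supremum is therefore $(1+o(1))\,k\log(d/k)$ as $d/k\to\infty$.*

*(iii) If $p^\star=\mathcal N(0,I_d)$ and at most one entry is hidden, then $W_1(\tilde p,p^\star)\le1$.*

A missing fraction of at most $1/d$ can thus make the generated law almost singular with respect to the Gaussian. Part (iii) shows that the bias of each $1$-Lipschitz statistic nevertheless stays bounded.

**Scope.** These are population results for the true ordinary conditional. They do not cover a completion model fitted to the MNAR sample itself, whose target can differ from that conditional. If a completion model has mean conditional $W_1$ distance $\eta$ from the ordinary conditional, the objective bounds increase by at most $L\eta$ for an $L$-Lipschitz endpoint loss.

## 6 Examples and Comparisons

The values in this section are evaluations of formulas. No simulations are involved.

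**1) Using all inclusions improves the earlier bounds.** For $M$ incomplete patterns, the Dubins–Pitman inequality gives $\Delta\le M/(1+\sqrt M)^2$. For width $N$, the weak-type estimate of Cichomski and Osękowski, applied to an indicator and integrated, gives

$$\Delta\le\max_{0<a<1}Na\log\Big(1+\frac{1-a}{Na}\Big)=1-\frac{\sqrt2+o(1)}{\sqrt N}.$$

Theorem 4.2 gives the exact value, which is $1-(2+o(1))/\sqrt N$.

| Patterns, $d=10$ | Dubins–Pitman | Cichomski–Osękowski | Exact |
|---|---|---|---|
| At most 2 missing | 0.776 | 0.821 | **0.757** |
| At most 3 missing | 0.864 | 0.884 | **0.840** |
| Unrestricted | 0.940 | 0.917 | **0.885** |

**Table 2.** Earlier upper bounds and the exact worst total variation error.

**2) Large completion errors can cancel in the generated law.** Let $X\sim\mathcal N(0,I_d)$ and $J=\arg\max_jX^j$. Each record drops out just before its largest entry, so $\Lambda=\{1,\dots,J-1\}$.

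Testing with coordinate $J$ shows that the mean conditional $W_1$ distance from the oracle posterior is at least $\mathbb E\max_jX^j\sim\sqrt{2\log d}$. The mutual information $I(X;\Lambda)$ equals $\log d$. Bounds based on either quantity diverge. Corollary 4.5 and the Gaussian transport inequality instead give

$$W_2(\tilde p,p^\star)\le\sqrt{2(1-\gamma)}<0.92\qquad\text{for every }d.$$

## 7 Conclusion and Future Work

The cost of ordinary-conditional completion under an arbitrary mechanism is governed by the inclusion order of the patterns. Self-censoring attains the worst total variation error, and chain entropy gives the worst relative entropy to within a logarithmic term. Dropout has bounded cost in every dimension, whereas a single freely chosen missing entry can make the two laws almost singular.

We have not determined the best coefficient of the logarithm in Theorem 5.1. For independent coordinates and a fixed $k\ge2$, we also leave open the rate at which the worst total variation error approaches one.

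# Supplementary Material

## A Standard Tools and Their Use

### A.1 Chain Partitions

Dilworth's theorem states that a family of width $N$ can be partitioned into $N$ chains. The LYM inequality states that every antichain $\mathcal A\subseteq2^{[d]}$ satisfies $\sum_{\lambda\in\mathcal A}\binom d{|\lambda|}^{-1}\le1$. It implies that the width of a union of layers is the size of its largest layer.

**Where they are used.** Theorems 4.2 and 5.3, and Lemma A.1.

### A.2 An Exponential Maximal Inequality

**Lemma A.1.** *Let $\mathcal F$ have width $N$, and let $K_N\ge e$ solve $K(\log K-1)=N-1$. For every bounded $f$,*

$$\mathbb E\max_{\lambda\in\mathcal F}e^{f_\lambda}\le K_N\,\mathbb Ee^{f(X)}.$$

*For a chain, the constant is $K_1=e$.*

*Proof.* Theorem 1.1 of Cichomski and Osękowski (2022) bounds the $L^p$ norm of the maximal operator of $N$ filtrations by the root $C_{p,N}\ge1$ of $(p-1)C^p-pC^{p-1}=N-1$. The case $N=1$ is Doob's inequality. Jensen's inequality gives $e^{f_\lambda/p}\le\mathbb E_\lambda e^{f/p}$, so the claim holds with constant $C_{p,N}^p$.

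This constant solves $K\{p(1-K^{-1/p})-1\}=N-1$. The left side increases in $K\ge1$ and tends to $K(\log K-1)$ as $p\to\infty$. Hence $C_{p,N}^p\to K_N$. ∎

**Where it is used.** We combine it with the Donsker–Varadhan formula

$$\mathrm{KL}(\tilde p\,\|\,p^\star)=\sup_{f\text{ bounded}}\big\{\mathbb E_{\tilde p}f-\log\mathbb E_{p^\star}e^f\big\}.\tag{4}$$

Theorem 5.1 needs only $N=1$. For general $N$, equations (1) and (4) and Jensen's inequality give $\mathrm{KL}\le\log K_N=\log N-\log\log N+o(1)$, as stated after that theorem.

### A.3 Turán Systems

**Lemma A.2 (Pikhurko, 2025, Theorem 1.1).** *For $0\le i<d$, there is a family $\mathcal T_i$ of $i$-subsets of $[d]$ such that every $(i+1)$-subset contains a member of $\mathcal T_i$, and*

$$|\mathcal T_i|\le\frac{6.239}{i+1}\binom di.$$

The case $i=0$ is trivial, with $\mathcal T_0=\{\varnothing\}$.

**Where it is used.** The lower bounds of Theorem 5.3.

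### A.4 Mismatched Estimation

Let $\tilde p$ and $p^\star$ have finite second moments on $\mathbb R^d$. Let $\tilde m_\eta$ and $m_\eta$ be the posterior-mean functions for these two priors in the channel $x\mapsto\sqrt\eta\,x+X_0$, where $X_0\sim\mathcal N(0,I_d)$. The vector form of the identity of Verdú (2010) is

$$\mathrm{KL}(\tilde p\,\|\,p^\star)=\frac12\int_0^\infty\mathbb E\big\|(\tilde m_\eta-m_\eta)(\sqrt\eta\,\widetilde X+X_0)\big\|^2d\eta.$$

*Proof of Lemma 3.1.* The law $\tilde p$ has a finite second moment because $w$ is bounded. Set $\eta=t^2/(1-t)^2$. Then

$$u(x,t)=\frac{m_\eta(x/(1-t))-x}{1-t},$$

and the same formula relates $\tilde u$ to $\tilde m_\eta$. Substituting $d\eta=2t(1-t)^{-3}dt$ proves the claim. ∎

## B Full Proofs of the Results in Sections 4 and 5

Throughout, $\mathcal F'=\mathcal F\setminus\{[d]\}$.

### B.1 Extremality of Self-Censoring

*Proof of Theorem 4.1.* Let $R\ge0$ denote the right side of (2). The maximized function is continuous where $c_{[d]}>0$, and it tends to zero with $c_{[d]}$ because each ratio is at most one. The maximum therefore exists.

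In a self-censoring model with $c_{[d]}>0$, the event $X_\lambda=\mathbf 1$ is the event $\Lambda\supseteq\lambda$. Hence $w(\mathbf 1)=\sum_\lambda c_\lambda/c_\lambda^\uparrow$ and $p^\star(\{\mathbf 1\})=c_{[d]}$. This gives $\Delta_s\ge R$.

For the converse, fix a model and a Borel set $A$, which we identify with the event $\{X\in A\}$. For $\lambda\in\mathcal F'$, define

$$M_\lambda=\mathbb E_\lambda\mathbf 1_A,\qquad D_\lambda=\{\Lambda=\lambda\}\setminus A,\qquad U_\lambda=\frac{\mathbb E_\lambda\mathbf 1_{D_\lambda}}{M_\lambda},$$

with $U_\lambda=0$ where $M_\lambda=0$. Also put

$$S_\lambda=1+\sum_{\mu\in\mathcal F',\ \mu\supseteq\lambda}U_\mu,\qquad S=1+\sum_{\mu\in\mathcal F'}U_\mu.$$

Complete records outside $A$ stay outside $A$, so (1) gives

$$\tilde p(A)\le p^\star(A)+\sum_{\lambda\in\mathcal F'}\mathbb E[\mathbf 1_{D_\lambda}M_\lambda]=p^\star(A)+\sum_{\lambda\in\mathcal F'}\mathbb E[U_\lambda M_\lambda^2].\tag{5}$$

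If $\varphi\ge0$ is a function of $X_\mu$, then

$$\mathbb E[\mathbf 1_AU_\mu\varphi]=\mathbb E[M_\mu U_\mu\varphi]\le\mathbb E[\mathbf 1_{D_\mu}\varphi].$$

A function of $X_\lambda$ is also a function of $X_\mu$ whenever $\mu\supseteq\lambda$. The events $A$ and $D_\mu$, $\mu\in\mathcal F'$, are disjoint. Summing over $\mu\supseteq\lambda$ therefore gives $\mathbb E[\mathbf 1_AS_\lambda\varphi]\le\mathbb E\varphi$ for every nonnegative function $\varphi$ of $X_\lambda$. We may also sum over all $\mu$ with $\varphi=1$. Thus

$$\mathbb E_\lambda[\mathbf 1_AS_\lambda]\le1,\qquad\mathbb E[\mathbf 1_AS]\le1.\tag{6}$$

The conditional Cauchy–Schwarz inequality now yields

$$M_\lambda^2\le\mathbb E_\lambda[\mathbf 1_AS_\lambda]\;\mathbb E_\lambda[\mathbf 1_A/S_\lambda]\le\mathbb E_\lambda[\mathbf 1_A/S_\lambda].$$

Since $U_\lambda$ is a function of $X_\lambda$, substitution into (5) gives

$$\tilde p(A)-s\,p^\star(A)\le\mathbb E\Big[\mathbf 1_A\Big(1+\sum_{\lambda\in\mathcal F'}\frac{U_\lambda}{S_\lambda}-s\Big)\Big].$$

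Define a random probability vector by $c_{[d]}=1/S$ and $c_\lambda=U_\lambda/S$ for $\lambda\in\mathcal F'$. Then $c_\lambda^\uparrow=S_\lambda/S$, so the expression in parentheses equals

$$S\,c_{[d]}\Big(\sum_{\lambda\in\mathcal F}\frac{c_\lambda}{c_\lambda^\uparrow}-s\Big)\le SR.$$

By (6), $\tilde p(A)-s\,p^\star(A)\le R\,\mathbb E[\mathbf 1_AS]\le R$. ∎

### B.2 Symmetric Families

We first prove an inequality for a single chain.

**Lemma B.1.** *Let $2/3\le r\le1$ and $a_1,\dots,a_m\ge0$, and put $b_i=a_1+\dots+a_{i-1}$. Then*

$$\sum_{i=1}^m\Big(\frac{a_i}{1+a_i+3b_i}-r^2a_i\Big)\le(1-r)^2.$$

*Proof.* Let $V(b)=(1-r\sqrt{1+3b})_+^2$. It suffices to bound the $i$th summand by $V(b_i)-V(b_i+a_i)$, since these differences telescope. We may assume $a_i>0$. Set

$$\beta=r\sqrt{1+3b_i}\ge\tfrac23,\qquad v=\frac{a_i}{1+3b_i},\qquad y=\sqrt{1+3v}.$$

The required bound becomes

$$\frac v{1+v}-\beta^2v\le(1-\beta)_+^2-(1-\beta y)_+^2.\tag{7}$$

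The maximum of the left side over $v\ge0$ is $(1-\beta)_+^2$. This proves (7) whenever $\beta y\ge1$.

It remains to treat $2/3\le\beta\le1/y$, which forces $1<y\le3/2$. Expanding (7) and dividing by $v=(y^2-1)/3$ gives the equivalent inequality

$$\frac3{2+y^2}+2\beta^2-\frac{6\beta}{1+y}\le0.$$

Its left side is convex in $\beta$, so we check the two endpoints. The endpoint $\beta=1/y$ was covered above. At $\beta=2/3$, clearing denominators gives

$$8y^3-28y^2+43y-29\le0.$$

This cubic is increasing, because its derivative has discriminant $56^2-4\cdot24\cdot43<0$. Its value at $y=3/2$ is $-1/2$. ∎

*Proof of Theorem 4.2.* Substituting $a_\lambda=c_\lambda/c_{[d]}$ in (2) gives

$$\Delta(\mathcal F)=\sup_{a\ge0}\frac{G(a)}{1+\sum_{\lambda\in\mathcal F'}a_\lambda},\qquad G(a)=\sum_{\lambda\in\mathcal F'}\frac{a_\lambda}{1+a_\lambda+\sum_{\mu\in\mathcal F',\,\mu\supsetneq\lambda}a_\mu}.\tag{8}$$

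Let $r=\sqrt N/(1+\sqrt N)$, so that $N(1-r)^2=r^2$.

*Lower bound.* Put $a_\lambda=N^{-1/2}$ on a largest layer of $\mathcal F'$, and zero elsewhere. The ratio in (8) is $r^2$.

*Upper bound.* If $\mathcal F'=\{\varnothing\}$, then $N=1$ and (8) equals $\sup_aa/(1+a)^2=1/4$. Otherwise $N\ge d\ge4$, so $r\ge2/3$. Partition $\mathcal F'$ into $N$ chains, and apply a uniformly random permutation of the coordinates to this partition.

We claim that any two patterns $\lambda\subsetneq\mu$ in $\mathcal F'$ share a chain with probability at most $1/3$. Let their sizes be $i<j\le d-1$. By symmetry, the probability depends only on $i$ and $j$.

- The chain of $\lambda$ contains at most one of its $\binom{d-i}{j-i}$ supersets of size $j$. If $i\le d-3$, this number is at least $d-i\ge3$.
- Otherwise $(i,j)=(d-2,d-1)$. The chain of $\mu$ then contains at most one of its $d-1\ge3$ subsets of size $d-2$.

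This proves the claim.

Let $b_\lambda$ be the sum of $a_\mu$ over the patterns strictly above $\lambda$ in its random chain. The claim gives $3\,\mathbb Eb_\lambda\le\sum_{\mu\in\mathcal F',\,\mu\supsetneq\lambda}a_\mu$. By Jensen's inequality,

$$G(a)\le\sum_\lambda\frac{a_\lambda}{1+a_\lambda+3\,\mathbb Eb_\lambda}\le\mathbb E\sum_\lambda\frac{a_\lambda}{1+a_\lambda+3b_\lambda}.$$

Apply Lemma B.1 to each of the $N$ chains, ordered from the top. We obtain

$$G(a)\le r^2\sum_\lambda a_\lambda+N(1-r)^2=r^2\Big(1+\sum_\lambda a_\lambda\Big).$$

Hence $\Delta(\mathcal F)\le r^2$.

*Dimensions two and three.* Here $N=d$. Start from $a_\lambda=d^{-1/2}$ on the patterns of size $d-1$, and add weight $\delta\in(0,1/d)$ to one pattern of size $d-2$. The denominator in (8) increases by $\delta$. The numerator increases by

$$\frac\delta{1+2d^{-1/2}+\delta}>\frac\delta{(1+d^{-1/2})^2}=r^2\delta.$$

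The ratio therefore exceeds $r^2$. ∎

### B.3 Consequences of the Exact Formula

*Proof of Corollary 4.3.* Put $f(X)=\mathbb E[Y\mid X]$, and let $\Lambda$ be the first pattern maximizing $f_\lambda$ in some fixed order. By (1),

$$\mathbb E\max_\lambda f_\lambda-\mathbb EY=\mathbb E_{\tilde p}f-\mathbb E_{p^\star}f\le\Delta(2^{[d]}).$$

The extremal self-censoring model with $Y=\mathbf 1\{X=\mathbf 1\}$ gives equality. ∎

*Proof of Corollary 4.4.* The bound follows from the definition of total variation. For equality, take the extremal model of Theorem 4.2, a standard Gaussian base and $v_\theta=0$. Then $g_\theta(x)=\|x\|^2+d$. This function is constant on the chosen layer and larger by some $B>0$ at $\mathbf 1$. The objective gap is $B\{\tilde p(\{\mathbf 1\})-p^\star(\{\mathbf 1\})\}=B\Delta(\mathcal F)$. ∎

*Proof of Corollary 4.5.* In (2) we may assume $c_{[d]}>0$. Let $b_0\le\dots\le b_m=1$ be the values of $c^\uparrow$ along the chain, starting from $b_0=c_{[d]}$. The arithmetic–geometric mean inequality gives

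$$\sum_\lambda\frac{c_\lambda}{c^\uparrow_\lambda}=1+\sum_{i=1}^m\Big(1-\frac{b_{i-1}}{b_i}\Big)\le1+m\big(1-b_0^{1/m}\big)\le1-\log b_0.$$

The first inequality is an equality for geometric sequences. Maximizing $mb_0(1-b_0^{1/m})$ gives the stated value of $\Delta$.

The second inequality gives

$$\mathbb E(w-s)_+\le\max_{0<b\le1}b(1-\log b-s)=e^{-s}\qquad(s\ge0).$$

Together with $\mathbb Ew=1$, this is convex domination by a unit exponential variable $\xi$. Hence $\mathbb E[w\log w]\le\mathbb E[\xi\log\xi]=1-\gamma$ and $\operatorname{Var}w\le1$. The objective gap equals $\operatorname{Cov}(w,g_\theta)$, so Cauchy–Schwarz finishes the proof. ∎

### B.4 The Entropy Characterization

*Proof of Theorem 5.1.* Write $h=H_{\rm ch}(\nu)$, and let $z$ minimize (3). All patterns below lie in the support of $\nu$, where $z_\lambda>0$.

*Upper bound.* Express $z=\sum_C\alpha_C\mathbf 1_C$ as a convex combination of chains. For bounded $f$, set

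$$\Phi=\sum_C\alpha_C\max_{\lambda\in C}e^{f_\lambda},$$

where an empty maximum is zero. Then $z_\lambda e^{f_\lambda}\le\Phi$ for every $\lambda$, and Lemma A.1 gives $\mathbb E\Phi\le e\,\mathbb Ee^{f(X)}$. By (1) and Jensen's inequality,

$$\mathbb E_{\tilde p}f=\mathbb Ef_\Lambda\le\mathbb E\log\frac1{z_\Lambda}+\mathbb E\log\Phi\le h+1+\log\mathbb Ee^{f(X)}.$$

Formula (4) gives the upper bound.

*Lower bound.* We may assume $h>0$. The construction has three steps.

*Step 1: write $\nu$ as a mixture over antichains.* Put $y_\lambda=\nu_\lambda/z_\lambda$. Differentiating (3) from $z$ toward $\mathbf 1_C$ shows that $\sum_{\lambda\in C}y_\lambda\le1$ for every chain $C$.

Let $t_\lambda$ be the largest $y$-weight of a chain whose top element is $\lambda$. The intervals $I_\lambda=(t_\lambda-y_\lambda,t_\lambda]$ lie in $(0,1]$. If $\lambda\subsetneq\mu$, then $t_\mu-y_\mu\ge t_\lambda$, so their intervals are disjoint. For $\tau$ uniform on $(0,1]$, the family $\mathcal A=\{\lambda:\tau\in I_\lambda\}$ is therefore an antichain, and $\mathbb P(\lambda\in\mathcal A)=y_\lambda$.

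A chain meets an antichain at most once, so $\sum_{\lambda\in\mathcal A}z_\lambda\le1$. This sum has mean $\sum_\lambda y_\lambda z_\lambda=1$, and hence equals one almost surely. Given $\mathcal A$, draw $\Lambda\in\mathcal A$ with probabilities $z_\lambda$. Then $\Lambda\sim\nu$ and $H(\Lambda\mid\mathcal A)=h$.

*Step 2: make the components nearly uniform.* Let $L=\lfloor\log(1/z_\Lambda)\rfloor$. This is a nonnegative integer with mean at most $h$. The geometric law maximizes entropy under that constraint, so $H(L)\le1+\log(1+h)$.

Let $Z$ be an integer code for the pair $(\mathcal A,L)$, which takes finitely many values. Given $Z$, the pattern $\Lambda$ takes $n_Z$ pairwise incomparable values. Their probabilities are within a factor $e$ of one another, so each is at most $e/n_Z$. Moreover,

$$\mathbb E\log n_Z\ge H(\Lambda\mid\mathcal A,L)\ge h-1-\log(1+h)=:h_0.$$

*Step 3: construct the data.* Given $(Z,\Lambda)$, toss a coin whose odds of heads are $eh/n_Z$. Set $B=\mathbf 1$ on heads and $B=\mathbf 1_\Lambda$ on tails. Define

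$$X^j=2Z+B^j,\qquad f(X)=\mathbf 1\{B=\mathbf 1\}\log n_Z.$$

Each coordinate $X^j$ determines $Z$ and $B^j$, so $f$ is a function of $X$.

When $n_Z=1$, we have $f=0$. When $n_Z\ge2$, none of the possible patterns is $\varnothing$ or $[d]$, because those two are comparable with every pattern. In this case $B=\mathbf 1$ exactly on heads, which has conditional probability at most $eh/n_Z$. Thus

$$\mathbb Ee^{f(X)}\le1+eh.$$

Suppose $n_Z\ge2$ and $\Lambda=\lambda$. The value of $X_\lambda$ reveals precisely $Z$ and the event $B_\lambda=\mathbf 1$. By incomparability, this event is $\{\text{heads}\}\cup\{\text{tails},\ \Lambda=\lambda\}$. The conditional odds of heads are therefore at least $(eh/n_Z)/(e/n_Z)=h$. Since $f\ge0$, equation (1) gives

$$\mathbb E_{\tilde p}f\ge\frac h{1+h}\,\mathbb E\log n_Z\ge h_0-\frac{h_0}{1+h}\ge h_0-1.$$

Finally, (4) yields

$$\mathrm{KL}(\tilde p\,\|\,p^\star)\ge h_0-1-\log(1+eh)\ge h-2\log(1+h)-3.\qquad∎$$

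### B.5 Independent Coordinates

*Proof of Theorem 5.3.* Fix $\epsilon\in(0,1)$, and choose Borel sets $E_j$ with $\mathbb P(X^j\in E_j)=\epsilon$. With $\mathcal T_i$ from Lemma A.2, define

$$J(x)=\{j:x^j\in E_j\},\qquad\mathcal T=\bigcup_{i<d}\mathcal T_i,\qquad A=\{x:J(x)\in\mathcal T\}.$$

The identity $\binom di/(i+1)=\binom{d+1}{i+1}/(d+1)$ gives

$$p^\star(A)\le\sum_{i<d}\frac{6.25}{i+1}\binom di\epsilon^i(1-\epsilon)^{d-i}\le\frac{6.25}{\epsilon(d+1)}.\tag{9}$$

If $J(X)$ is empty, the record already lies in $A$, and we hide nothing. Otherwise we hide the first $j\in J(X)$ for which $J(X)\setminus\{j\}\in\mathcal T$. Such an index exists by Lemma A.2. Ordinary completion redraws this coordinate from its marginal. The new value falls outside $E_j$ with probability $1-\epsilon$, and the completed record then lies in $A$. Hence

$$\tilde p(A)\ge1-\epsilon.\tag{10}$$

*(i)* The lower bound is vacuous for $d\le24$. For larger $d$, take $\epsilon=2.5/\sqrt{d+1}$ in (9) and (10). The upper bound is Theorem 4.2 with $N=d$.

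*(ii)* Apply the construction to a block of $m\ge3$ coordinates, with $\epsilon=1/\log m$. Data processing for the indicator of $A$ bounds the relative entropy of that block below by

$$(1-\epsilon)\log\frac m{6.25\log m}-\log2\ \ge\ \log m-\log\log m-4.$$

Use this mechanism separately on $k$ disjoint blocks, and observe all remaining coordinates. The completed blocks are independent, so their relative entropies add. For the upper bound, the permitted patterns have width $\binom dk$. Thus $H_{\rm ch}(\nu)\le\log\binom dk$, and Theorem 5.1 applies.

*(iii)* Let $f$ be $1$-Lipschitz. Equation (1), Jensen's inequality and the Gaussian Poincaré inequality in each coordinate give

$$|\mathbb E_{\tilde p}f-\mathbb E_{p^\star}f|\le\Big(\sum_j\mathbb E\big(f_{[d]\setminus\{j\}}-f(X)\big)^2\Big)^{1/2}\le\Big(\sum_j\mathbb E(\partial_jf)^2\Big)^{1/2}\le1.$$

Kantorovich–Rubinstein duality completes the proof. ∎
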